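\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[a4paper,margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tto}{\rightrightarrows}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\bv}{\bar v}
\newcommand{\R}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\dist}{dist}

\title[A short proof of anisotropic covering]
{A Short Proof of Anisotropic Higher-Order Covering for Degenerate
Generalized Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

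\begin{abstract}
Roubal proved that a degenerate generalized equation covers the $i$th block
of a graded finite-dimensional target at order $t^i$, provided that a
triangular factor operator and a convex process lying approximately inside
the set-valued term have a surjective sum. We derive this criterion, with its
smooth special case and the componentwise inverse estimate, from Taylor's
formula at one point and Brouwer's theorem on a ball. The
Eilenberg--Montgomery theorem, the Robinson--Ursescu theorem, and the uniform
derivative estimates of the original proof are not needed. The process need
not be closed, and the correction space may have any dimension.
\end{abstract}

\maketitle

\section{Introduction}

Near a degenerate solution $\bx$ of a generalized equation
$\by\in f(x)+F(x)$, the cost of moving the left-hand side depends on the
direction in which it is moved. For a target
$Y=Y_1\oplus\cdots\oplus Y_p$ with projections $P_i$, Roubal \cite{Roubal}
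gave conditions under which
\begin{equation}
\dist\bigl(\bx,(f+F)^{-1}(y)\bigr)
\le M\max_{1\le i\le p}\|P_i(y-\by)\|^{1/i}
\qquad(y\text{ near }\by).
\label{eq:inverse}
\end{equation}
His principal result, the convex-process criterion
\cite[Theorem~7.2]{Roubal}, is a covering statement that implies
\eqref{eq:inverse} and locates the solutions in a tube around a ray
$\bx+th$. His main result for smooth mappings \cite[Theorem~5.3]{Roubal} is
the case $F\equiv\{0\}$. We give a short proof of the criterion in its full
generality.

\subsection*{Position with respect to earlier proofs}

The only proof of the criterion known to us is the original one. It has three
ingredients. The first is an increment estimate for $f$ on the moving tube,
obtained by proving uniform convergence of rescaled derivatives and
integrating, together with a separate estimate at the centre of the tube
\cite[Lemma~5.2]{Roubal}. The second is openness of the model process,
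obtained from the Robinson--Ursescu theorem \cite[Lemma~7.1]{Roubal}. The
third is a chain of three range-transfer statements based on the
Eilenberg--Montgomery theorem \cite[Section~3]{Roubal}. Since the relevant
fibres are convex, Kakutani's theorem would suffice for the third ingredient,
but this substitution leaves the structure of the proof unchanged.

Two observations shorten the argument. First, preimages of the $2\dim Y$
vectors $\pm b_j$, where $(b_j)$ is a basis of $Y$, give an explicit
continuous right inverse of the model process. This one formula replaces the
openness theorem and makes the fixed-point problem single-valued, so no
range-transfer theory is required. Second, Brouwer's theorem needs only a
bound on the values of the error. Such a bound follows from Taylor's formula
at $\bx$ if one linearizes the Taylor model at the fixed point $h$, instead
of linearizing $f$ at the moving point $\bx+th$.

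These devices have a history, and no novelty is claimed for any of them
separately. Proving openness at a point by Brouwer's theorem is classical;
see Halkin \cite{Halkin} and Cibulka, Fabian, and Kruger
\cite[Theorem~3.4]{CFK}. Regular zeros of homogeneous models underlie
Sussmann's open mapping theorems \cite{Sussmann}, and Arutyunov and
Zhukovskiy \cite{AZ} use $\lambda$-truncations to study solvability under
uniformly small continuous perturbations. Boarotto, Monti, and Palmurella
\cite{BMP} apply Brouwer's theorem to rescaled mappings at third order.
Lifting finitely many vectors to a convex cone and interpolating is familiar
from proofs of the Pontryagin maximum principle. For closed cones in Banach
spaces, de Jeu and Messerschmidt \cite[Theorem~1.3]{dJM} obtain continuous
right inverses from Michael's selection theorem. Finally, the graded Taylor
model and the rescaling used below appear in
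\cite[Introduction and Remarks~5.1 and~7.3]{Roubal} as interpretations of the
results. The contribution here is to turn them into a direct proof. None of
the results mentioned in this paragraph is invoked.

Section~\ref{sec:prelim} states the two classical tools and fixes the
notation. Section~\ref{sec:criterion} proves the criterion and its
consequences. Section~\ref{sec:examples} contains two examples concerning the
ingredients of the proof.

\section{Classical and anisotropic preliminaries}
\label{sec:prelim}

Throughout, $X$ is a real Banach space, $Y$ is a finite-dimensional real
normed space, $U\subset X$ is open, $\bx\in U$, and $f:U\longrightarrow Y$ is
of class $C^p$, where $p\ge1$. The closed unit ball of a linear subspace
$E\subset X$ is $\ball_E$. A mapping $\mathcal M:E\tto Y$ is a \emph{convex
process} if its graph is stable under addition and under multiplication by
nonnegative scalars. Its range $\rge\mathcal M$ is the union of its values.

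\subsection{Two classical tools}

We use the following theorems; see \cite[Chapter~1, \S5]{Cartan} and
\cite{Brouwer}.

\begin{theorem}[Taylor's formula]
\label{thm:taylor}
For every $i\in\{1,\ldots,p\}$,
$$
f(\bx+x)=f(\bx)+\sum_{j=1}^i\frac1{j!}f^{(j)}(\bx)[x]^j+o(\|x\|^i)
\quad\text{as}\quad x\to0.
$$
\end{theorem}

\begin{theorem}[Brouwer]
\label{thm:brouwer}
Every continuous mapping of a closed ball of a finite-dimensional normed
space into itself has a fixed point.
\end{theorem}

\subsection{Dilations and the triangular factor operator}

Fix a decomposition $Y=Y_1\oplus\cdots\oplus Y_p$, in which some blocks may
be zero, with projections $P_i$. As in \cite{Roubal}, let
$\|y\|_\Sigma:=\sum_{i=1}^p\|P_iy\|$, with closed unit ball
$\ball_Y^\Sigma$. For $t>0$, put
$$
D_t:=\sum_{i=1}^pt^{i-1}P_i
\quad\text{and}\quad
\Delta_t:=tD_t=\sum_{i=1}^pt^iP_i.
$$
Fix a direction $h\in X$ and write $x_t:=\bx+th$. The triangular factor
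operator, denoted by $\Psi_p(h)$ in \cite{Roubal}, is
$$
\Psi\xi:=\sum_{i=1}^p\frac1{(i-1)!}P_if^{(i)}(\bx)[h]^{i-1}\xi,
\qquad\xi\in X.
$$
The triangular factor condition and the kernel condition are, respectively,
\begin{gather}
P_if^{(j)}(\bx)=0\quad\text{for}\quad1\le j<i\le p,
\label{eq:triangular}\\
\Psi h=0.
\label{eq:kernel}
\end{gather}

\section{The convex-process criterion}
\label{sec:criterion}

\subsection{An explicit right inverse}

\begin{lemma}
\label{lem:right-inverse}
Let $\mathcal M:E\tto Y$ be a convex process with $\rge\mathcal M=Y$. Then
there are a continuous mapping $R:Y\longrightarrow E$ and $L>0$ such that
$$
u\in\mathcal M(R(u))
\quad\text{and}\quad
\|R(u)\|\le L\|u\|_\Sigma
\quad\text{for every}\quad u\in Y.
$$
\end{lemma}

\begin{proof}
Take a basis $b_1,\ldots,b_n$ of $Y$ and points $z_j^\pm\in E$ with
$\pm b_j\in\mathcal M(z_j^\pm)$. For $u=\sum_ju_jb_j$, set
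$$
R(u):=\sum_{j=1}^n\bigl(\max\{u_j,0\}\,z_j^++\max\{-u_j,0\}\,z_j^-\bigr).
$$
The pair $(R(u),u)$ is a nonnegative combination of the pairs
$(z_j^\pm,\pm b_j)$, so it belongs to $\gph\mathcal M$. Continuity and the
bound hold because the coordinates $u_j$ are bounded linear functionals
of~$u$.
\end{proof}

\subsection{The covering theorem}

The next statement is \cite[Theorem~7.2]{Roubal}, without the assumptions
made there that $p\ge2$, that $E$ is finite-dimensional, and that
$\mathcal H$ is closed.

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:triangular} and \eqref{eq:kernel}. Let $F:X\tto Y$,
$\bv\in F(\bx)$, and $\by:=f(\bx)+\bv$. Let $E\subset X$ be a linear subspace
and $\mathcal H:E\tto Y$ a convex process with
$$
\rge(\Psi\vert_E+\mathcal H)=Y.
$$
Let $\rho_0,r_0>0$. For each $t\in(0,r_0]$, suppose that
$x_t+\rho_0t\ball_E\subset U$, and let a point $v_t\in F(x_t)$ and a
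continuous mapping $s_t:\rho_0t\ball_E\longrightarrow Y$ be given so that
\begin{enumerate}[label={\rm(\roman*)},itemsep=4pt]
\item $v_t+s_t(\xi)+D_t\mathcal H(\xi)\subset F(x_t+\xi)$ for all
$t\in(0,r_0]$ and $\xi\in\rho_0t\ball_E$;
\item $\displaystyle
\lim_{\rho\downarrow0}\limsup_{t\downarrow0}\frac1{\rho t}
\sup_{\xi\in\rho t\ball_E}\|D_t^{-1}s_t(\xi)\|_\Sigma=0$;
\item $t^{-1}\|D_t^{-1}(v_t-\bv)\|_\Sigma\to0$ as $t\downarrow0$.
\end{enumerate}
Then, for some $c>0$, $\rho\in(0,\rho_0]$, and $r\in(0,r_0]$,
\begin{equation}
\by+D_t(ct\ball_Y^\Sigma)\subset(f+F)(\bx+th+\rho t\ball_E)
\quad\text{for every}\quad t\in(0,r].
\label{eq:cover}
\end{equation}
\end{theorem}

\begin{proof}
For $t\in(0,r_0]$, collect all errors in the continuous mapping
$g_t:\rho_0\ball_E\longrightarrow Y$ defined by
\begin{equation}
f(x_t+tz)+v_t+s_t(tz)=\by+\Delta_t\bigl(\Psi z+g_t(z)\bigr).
\label{eq:g}
\end{equation}

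\emph{Step 1: the error is small.} Consider the polynomial
$$
T(x):=\sum_{i=1}^p\frac1{i!}P_if^{(i)}(\bx)[x]^i.
$$
It satisfies $T(tx)=\Delta_tT(x)$ and $T'(h)=\Psi$. Also $T(h)=0$, since
$iP_iT(h)=P_i\Psi h=0$ by \eqref{eq:kernel}. Put
$e(x):=f(\bx+x)-f(\bx)-T(x)$. Applying $P_i$ to Taylor's formula of order $i$
and using \eqref{eq:triangular}, we get
\begin{equation}
P_ie(x)=o(\|x\|^i),\qquad i=1,\ldots,p.
\label{eq:peano}
\end{equation}
Substituting $f(x_t+tz)=f(\bx)+\Delta_tT(h+z)+e(t(h+z))$ into \eqref{eq:g}
gives
$$
g_t(z)=\Delta_t^{-1}e\bigl(t(h+z)\bigr)+\Delta_t^{-1}(v_t-\bv)
+\bigl(T(h+z)-\Psi z\bigr)+\Delta_t^{-1}s_t(tz).
$$
Since $\Delta_t^{-1}=\sum_it^{-i}P_i$ and $\|h+z\|\le\|h\|+\rho_0$, the first
term tends to zero as $t\downarrow0$, uniformly in $z$, by \eqref{eq:peano}.
The second tends to zero by~(iii). The third is independent of $t$ and is
$o(\|z\|)$, because $T(h)=0$ and $T'(h)=\Psi$. Using (ii) for the fourth
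term, we conclude that
\begin{equation}
\limsup_{t\downarrow0}\sup_{z\in\rho\ball_E}\|g_t(z)\|_\Sigma=o(\rho)
\quad\text{as}\quad\rho\downarrow0.
\label{eq:small}
\end{equation}

\emph{Step 2: a fixed point removes the error.} Since $\Psi$ is linear,
$\Psi\vert_E+\mathcal H$ is a convex process. Let $R$ and $L$ be given by
Lemma~\ref{lem:right-inverse} for this process. By \eqref{eq:small}, we can
choose first $\rho\in(0,\rho_0]$ and then $r\in(0,r_0]$ so that
$$
\|g_t(z)\|_\Sigma\le c:=\frac{\rho}{2L}
\quad\text{for all}\quad z\in\rho\ball_E
\quad\text{and}\quad t\in(0,r].
$$
Fix $t\in(0,r]$ and $w\in c\ball_Y^\Sigma$. As
$R(2c\ball_Y^\Sigma)\subset\rho\ball_E$, the continuous mapping
$$
u\longmapsto w-g_t(R(u))
$$
sends $2c\ball_Y^\Sigma$ into itself. By Brouwer's theorem it has a fixed
point $u$. The point $z:=R(u)\in\rho\ball_E$ satisfies
$$
w=u+g_t(z)\in\Psi z+g_t(z)+\mathcal H(z).
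$$
Apply $\Delta_t$ and add $\by$. By \eqref{eq:g}, the identity
$\Delta_t\mathcal H(z)=D_t\mathcal H(tz)$, and (i),
$$
\by+\Delta_tw\in f(x_t+tz)+v_t+s_t(tz)+D_t\mathcal H(tz)
\subset(f+F)(x_t+tz).
$$
This is \eqref{eq:cover}.
\end{proof}

\begin{remark}[Smoothness used in the proof]
\label{rem:smoothness}
No derivative of $f$ away from $\bx$ appears above. The proof applies
unchanged to any continuous $f$ satisfying \eqref{eq:peano} for a mapping
$T:X\longrightarrow Y$ such that $T(tx)=\Delta_tT(x)$ for $t>0$, $T(h)=0$,
and the Fr\'echet derivative $\Psi:=T'(h)$ exists.
\end{remark}

\subsection{Smooth covering and the inverse estimate}

The first consequence contains \cite[Theorem~5.3]{Roubal}.

\begin{corollary}
\label{cor:smooth}
Assume \eqref{eq:triangular} and \eqref{eq:kernel}, and let $E\subset X$ be a
linear subspace with $\Psi(E)=Y$. Then there are $c,\rho,r>0$ such that, for
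every $t\in(0,r]$, the set $\bx+th+\rho t\ball_E$ lies in $U$ and
$$
f(\bx)+D_t(ct\ball_Y^\Sigma)\subset f(\bx+th+\rho t\ball_E).
$$
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:main} with $F\equiv\{0\}$, $\mathcal H\equiv\{0\}$,
$v_t=\bv=0$, $s_t=0$, $\rho_0=1$, and $r_0$ so small that
$\bx+r_0(\|h\|+1)\ball_X\subset U$.
\end{proof}

The inverse estimate follows by choosing the scale, as in
\cite[Corollary~2.4]{Roubal}.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, estimate \eqref{eq:inverse}
holds with $M:=K(\|h\|+\rho)$, where $K:=\max\{1,p/c\}$.
\end{corollary}

\begin{proof}
The case $y=\by$ is trivial. For $y\ne\by$ near $\by$, the number
$t:=K\max_i\|P_i(y-\by)\|^{1/i}$ lies in $(0,r]$, and
$$
\|\Delta_t^{-1}(y-\by)\|_\Sigma\le\sum_{i=1}^pK^{-i}\le\frac pK\le c.
$$
By \eqref{eq:cover}, $y$ has a preimage in $\bx+th+\rho t\ball_E$, and hence
within distance $(\|h\|+\rho)t$ of $\bx$.
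\end{proof}

\section{Examples}
\label{sec:examples}

The examples are not needed for the proof. The first shows that Brouwer's
theorem is a special case of the criterion, even in its original formulation.
Thus any proof of the criterion must use or reprove the one topological
result on which ours relies. The second shows that the increment estimate of
\cite{Roubal} is not implicit in our argument.

In both examples, $p=2$, $X=\R\times\R^n$, $Y_1=\{0\}$, and $Y=Y_2=\R^n$, with
Euclidean norms, so that $D_t=tI$. We take $\bx=0$, $\bv=0$, $h=(1,0)$,
$E=\{0\}\times\R^n$, and $\mathcal H\equiv\{0\}$.

\begin{example}[The criterion contains Brouwer's theorem]
\label{ex:brouwer}
Let $\varphi$ be a continuous mapping of the closed unit ball of $\R^n$ into
itself, extended by $\varphi(x):=\varphi(x/\|x\|)$ for $\|x\|>1$. Define
$$
f(\tau,x):=\tau x,\qquad
F(\tau,x):=\{-\tau^3\varphi(x/\tau^2)\}\quad(\tau\ne0),\qquad
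F(0,x):=\{0\}.
$$
Then $f'(0)=0$ and $\Psi(\tau,x)=x$, so \eqref{eq:triangular} and
\eqref{eq:kernel} hold and $\Psi(E)=Y$. Condition~(i) holds with
$$
v_t:=-t^3\varphi(0)
\quad\text{and}\quad
s_t(0,x):=t^3\bigl(\varphi(0)-\varphi(x/t^2)\bigr).
$$
Conditions (ii) and (iii) follow from $\|D_t^{-1}s_t(0,x)\|\le2t^2$ and
$\|D_t^{-1}v_t\|\le t^2$. By \eqref{eq:cover}, there are $t>0$ and $x\in\R^n$
with $0\in(f+F)(t,x)$, that is, $tx=t^3\varphi(x/t^2)$. Hence $x/t^2$ lies in
the unit ball and is a fixed point of $\varphi$.
\end{example}

\begin{example}[Covering without the increment estimate]
Let $n=1$, $F\equiv\{0\}$, and
$$
f(\tau,x):=\tau x-\tau^3\sin(x/\tau^2)\quad(\tau\ne0),\qquad f(0,x):=0.
$$
This function is not $C^2$, but it is continuous and satisfies
\eqref{eq:peano} with $T(\tau,x):=\tau x$. By Remark~\ref{rem:smoothness},
our proof gives \eqref{eq:cover}. The estimate of
\cite[Lemma~5.2(i)]{Roubal} would read
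$$
t^{-1}|f(t,x)-f(t,0)-tx|=t^2|\sin(x/t^2)|\le\varepsilon|x|
\quad\text{for}\quad|x|\le\rho t.
$$
Letting $x\to0$ shows that it fails for every $\varepsilon<1$ and all
$\rho,t>0$.
\end{example}

\section{Conclusions and outlook}

The convex-process criterion, the smooth covering theorem, and the
componentwise inverse estimate follow from an explicit right inverse, the
error bound \eqref{eq:small}, and Brouwer's theorem. We have not treated the
auxiliary perturbation and exact-model results of
\cite[Sections~4 and~6]{Roubal}, in which acyclicity of the fibres is itself
a hypothesis. Finite dimensionality of $Y$ enters through
Lemma~\ref{lem:right-inverse} and Brouwer's theorem. For closed processes
between Banach spaces, \cite{dJM} provides a substitute for the lemma, so an
extension to infinite-dimensional targets depends on finding suitable
hypotheses for the fixed-point step.

\end{document}
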